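# Information-geometric causal inference under random rigid motions: a characterization of the Gaussian reference manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-geometric causal inference (IGCI) takes as the cause the variable whose distribution is closer to a reference manifold. We ask which manifolds support this rule when the only generic features of the input are its position and orientation. We consider bi-Lipschitz diffeomorphisms of $\mathbb R^d$, inputs with finite entropy and finite moments, and finite-dimensional exponential manifolds that are invariant under rigid motions and rescaling. For the Gaussians and for the isotropic Gaussians, a volume-weighted average of the IGCI score over random rigid motions of the input never has the wrong sign, in the limit of a flat prior on the position. For every other such manifold, in every dimension, we construct a smooth input and a smooth mechanism for which IGCI is wrong, by a small fixed margin, at *every* position and orientation. Further examples show that the Gaussian guarantee implies no uniform success probability. The weights can be omitted on the line, but not in the plane.

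*Keywords:* deterministic causal relations, reference manifolds, non-Gaussianity, group invariance

## 1. Introduction

Suppose that two $\mathbb R^d$-valued variables satisfy $Y=f(X)$ with invertible $f$, and that we want to know which one is the cause. IGCI [1, 2] fixes an exponential manifold $\mathcal E$ of reference distributions and computes

$$C_{X\to Y}:=D(P_X\|\mathcal E)-D(P_Y\|\mathcal E),\qquad D(P\|\mathcal E):=\inf_{Q\in\mathcal E}D(P\|Q), \tag{1}$$

where $D$ is relative entropy. It infers $X\to Y$ if this score is negative. The rationale is that a mechanism unrelated to its input should add irregularities to it.

Janzing et al. [2] derive the sign of (1) from a postulated orthogonality relation. For a single reference density they support the postulate by probabilistic models. For manifolds they give an informal argument [2, Appendix B] that does not distinguish between low-dimensional manifolds. On $\mathbb R^d$ they suggest two candidates: the manifold $\mathcal G$ of all Gaussians and the manifold $\mathcal G_{\rm iso}$ of isotropic ones. One may hope to improve on these with a richer manifold, for instance one that also fits skewness and kurtosis.

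Other work does not settle this choice. The trace method [3] justifies $\mathcal G_{\rm iso}$ for high-dimensional *linear* mechanisms with randomly rotated input. The derivations of IGCI in [4, 5] use fixed reference distributions. Besserve et al. [6] express independence of cause and mechanism through random group transformations, which is the viewpoint adopted here. The survey [7] leaves the choice of reference as a difficult question.

We keep the mechanism and the shape of the input fixed, and only move the input by a random rigid motion. This is a Euclidean version of the symmetric prior in [2, Lemma 2]. Under the regularity conditions of Section 2, we find a dichotomy among the exponential manifolds that are invariant under rigid motions and rescaling. For $\mathcal G$ and $\mathcal G_{\rm iso}$, the additivity of irregularities postulated in [2] becomes a provable inequality between weighted averages. Every other manifold admits an example in which no placement of the input yields the correct decision. To our knowledge, neither half of this dichotomy was known.

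| Section | Contents | Main reference |
|---|---|---|
| 3 | Characterization of $\mathcal G$ and $\mathcal G_{\rm iso}$ among invariant manifolds | Theorem 1 |
| 4 | Irregularities are superadditive in weighted mean for $\mathcal G$ and $\mathcal G_{\rm iso}$ | Theorem 2 |
| 5 | Failure at every placement for all other invariant manifolds | Theorem 3 |
| 6 | Limits of the Gaussian guarantee | Examples 1–3 |

Readers mainly interested in the counterexample can go from Section 3 directly to Section 5.

## 2. Information-theoretic view on randomly placed inputs

An *input* is a probability density $P$ on $\mathbb R^d$ with finite differential entropy $S(P)$ and finite moments of all orders. A *mechanism* is a $C^1$-diffeomorphism $f$ of $\mathbb R^d$ for which $\nabla f$ and $(\nabla f)^{-1}$ are bounded. We put $J:=|\det\nabla f|$. A *placement* is a pair $(t,g)\in\mathbb R^d\times O(d)$. It defines the cause-effect pair

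$$X=t+gZ,\qquad Y=f(X),\qquad Z\sim P.$$

The score (1) is then a function of the placement.

We write $\langle\cdot\rangle_L$ for the average over independent $t$ and $g$, with $t$ uniform on $[-L,L]^d$ and $g$ Haar distributed. The limit $L\to\infty$ represents a flat prior on the position. Constants in $O(1/L)$ may depend on $d$, $P$ and $f$. Comparing a cube with its translate gives

$$\big|\langle h(t+gz,\,g\rho)\rangle_L-\langle h(t,g)\rangle_L\big|\le d\,\|h\|_\infty\,|z|/L \tag{2}$$

for every bounded measurable $h$, every $z\in\mathbb R^d$ and every $\rho\in O(d)$.

For $\mathcal E=\mathcal G$ or $\mathcal G_{\rm iso}$, the projection $U_X$ of $P_X$ onto $\mathcal E$ is obtained by matching moments, and $D(P_X\|\mathcal E)=S(U_X)-S(P_X)$. As in [2, Lemmas 5 and 6], it follows that

$$C_{X\to Y}=\log G-\log W,\qquad G:=\exp\int\log J\,dP_X,\qquad W:=e^{S(U_Y)-S(U_X)}. \tag{3}$$

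Thus $W$ is the factor by which the volume of the fitted Gaussian grows. In terms of covariance matrices,

$$W=\Big(\frac{\det\Sigma_Y}{\det\Sigma_X}\Big)^{1/2}\ \text{ for }\mathcal G,\qquad W=\Big(\frac{\operatorname{tr}\Sigma_Y}{\operatorname{tr}\Sigma_X}\Big)^{d/2}\ \text{ for }\mathcal G_{\rm iso}. \tag{4}$$

Since $f$ is Lipschitz, $W$ is a bounded function of the placement.

On the line the two manifolds coincide, and convexity already explains why a random position should help.

**Lemma 1 (non-Gaussianity grows on the line).** *Let $d=1$ and $\mathcal E=\mathcal G$. For every input and every mechanism, $\langle C_{X\to Y}\rangle_L\le O(1/L)$.*

Proof: Let $Z'$ be an independent copy of $Z$ and $X':=t+gZ'$. The weight $w:=(Z-Z')^2/(2\operatorname{Var}Z)$ has mean one. Since $f$ is monotonic,

$$W^2=\mathbb E\Big[w\Big(\int_0^1J\big(X+v(X'-X)\big)\,dv\Big)^2\Big].$$

Applying Jensen's inequality twice gives $\log W\ge\mathbb E\big[w\int_0^1\log J(X+v(X'-X))\,dv\big]$. By (2), this lower bound and $\log G$ both have average $\langle\log J(t)\rangle_L+O(1/L)$. $\square$

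Section 6 shows that Lemma 1 is false in the plane, so higher dimensions need a different argument.

## 3. A class of invariant reference manifolds

A measure of irregularity should not depend on the origin, the orientation of the axes, or the unit of length. We therefore add an invariance requirement to [2, Definition 2].

**Definition 1 (invariant manifold).** *Let $V$ be a finite-dimensional vector space of continuous functions on $\mathbb R^d$, and let $\mathcal E$ be the set of all probability densities proportional to $e^v$ with $v\in V$. We call $\mathcal E$ an invariant manifold if it is non-empty and is preserved by all maps $x\mapsto t+\alpha gx$ with $t\in\mathbb R^d$, $\alpha>0$ and $g\in O(d)$.*

Replacing $V$ by the span of the constants and the functions $\log Q$, $Q\in\mathcal E$, does not change $\mathcal E$. After this replacement, $V$ is itself invariant. The next lemma is a variant of a classical fact on translation-invariant function spaces [8].

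**Lemma 2 (structure of invariant manifolds).** *The space $V$ consists of polynomials, and their maximal degree is an even number $2m\ge2$. If $m=1$, then $\mathcal E$ is $\mathcal G$ or $\mathcal G_{\rm iso}$. If $m\ge2$, then $V$ contains $|x|^{2m}$ and all polynomials of degree at most two.*

Proof: Convolution with a smooth compactly supported kernel maps $V$ into itself. For a sufficiently narrow mollifier this map is close to the identity, hence onto. So all functions in $V$ are smooth, and $\partial_iV\subseteq V$. The invertible operator $(Tv)(x):=v(2x)$ satisfies $\partial_iT=2T\partial_i$. The finite spectrum of $\partial_i$ is therefore invariant under doubling, and $\partial_i$ is nilpotent on $V$. Hence $V$ consists of polynomials. By dilation invariance it contains their homogeneous parts.

The maximal degree is positive and is attained by some $\log Q$ with $Q\in\mathcal E$. The leading homogeneous part of $\log Q$ is nowhere positive, since otherwise $Q$ would tend to infinity in an open cone. Its degree is thus an even number $2m$, and its average over $O(d)$ is a negative multiple of $|x|^{2m}$. So $|x|^{2m}\in V$. Repeated application of the Laplacian gives $|x|^{2j}\in V$ for all $j\le m$, and differentiating $|x|^2$ gives the linear functions.

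If $m=1$, the quadratic forms in $V$ are either the multiples of $|x|^2$ or all quadratic forms. This is because the traceless symmetric matrices have no non-trivial $O(d)$-invariant subspace. If $m\ge2$, the identity $\partial_i\partial_j|x|^4=8x_ix_j+4\delta_{ij}|x|^2$ yields all quadratic forms. $\square$

We call $2m$ the *degree* of $\mathcal E$. Every even degree occurs, since $V$ may consist of all polynomials of degree at most $2m$. A very weak requirement on IGCI excludes all degrees above two.

**Theorem 1 (characterization of the Gaussian manifolds).** *For an invariant manifold $\mathcal E$ on $\mathbb R^d$, $d\ge1$, the following are equivalent:*

*(I) $\mathcal E=\mathcal G$ or $\mathcal E=\mathcal G_{\rm iso}$.*

*(II) For every input and every mechanism, the infimum of $C_{X\to Y}$ over all placements is at most zero.*

That (I) implies (II) follows from Theorem 2. The converse follows from Lemma 2 and Theorem 3.

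## 4. Gaussian reference manifolds

### 4.1. A conservation law for simplices

Composing $f$ with a reflection of the output changes neither $J$, $W$ nor the score. In this section we may therefore assume $\det\nabla f>0$. Let

$$\operatorname{vol}(z_0,\dots,z_d):=\det(z_1-z_0,\dots,z_d-z_0)/d!$$

be the signed volume of a simplex. The mechanism maps a simplex to a curved one. We show that straightening it again does not change its volume on average.

**Lemma 3 (mean volume of a straightened simplex).** *Let $z_0,\dots,z_d$ have norm at most $\ell$, and put $x_i:=t+gz_i$. Then*

$$\big\langle\det g\cdot\operatorname{vol}(f(x_0),\dots,f(x_d))\big\rangle_L=\operatorname{vol}(z_0,\dots,z_d)\,\langle J(t)\rangle_L+O(\ell^{d+1}/L),$$

*with a constant that depends only on $d$ and $f$.*

Proof: Let $\Delta$ be the simplex of probability vectors $(\lambda_0,\dots,\lambda_d)$, with normalized volume $d\lambda$. On $\Delta\times[0,1]$ define

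$$h(\lambda,v):=(1-v)\,f\Big(\sum_i\lambda_ix_i\Big)+v\sum_i\lambda_if(x_i).$$

By Stokes' theorem, the pullback under $h$ of the volume form of $\mathbb R^d$ has integral zero over the boundary of $\Delta\times[0,1]$. (For $C^1$ maps this follows by smooth approximation.) Separating the faces $v=1$ and $v=0$ from the others gives

$$\operatorname{vol}(f(x_0),\dots,f(x_d))=\det g\cdot\operatorname{vol}(z_0,\dots,z_d)\int_\Delta J\Big(\sum_i\lambda_ix_i\Big)d\lambda+\sum_{i=0}^dT_i. \tag{5}$$

Here $T_i$ is, up to a fixed sign, the integral over the face $\lambda_i=0$. It depends on the placement only through the $d$ points $x_j$ with $j\ne i$. The first derivatives of $h$ are $O(\ell)$, so $T_i=O(\ell^d)$.

Fix $i$, and let $z\mapsto b+\rho z$ be the reflection in a hyperplane containing all $z_j$ with $j\neq i$. Then $|b|\le2\ell$ and $\det\rho=-1$. Replacing $(t,g)$ by $(t+gb,g\rho)$ leaves these $x_j$, and hence $T_i$, unchanged. It reverses the sign of $\det g$. Now (2) implies

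$$\langle\det g\cdot T_i\rangle_L=O(\ell^{d+1}/L).$$

Multiply (5) by $\det g$, average, and apply (2) to the integral of $J$. $\square$

This has a statistical consequence: the determinant of the least-squares matrix equals the Jacobian determinant on average, however nonlinear $f$ is.

**Lemma 4 (mean determinant of linear regression).** *Let $Z$ have finite moments of all orders and an invertible covariance matrix. Let $B:=\Sigma_{YX}\Sigma_X^{-1}$ be the matrix of the linear regression of $Y$ on $X$. Then*

$$\langle\det B\rangle_L=\langle J(t)\rangle_L+O(1/L).$$

Proof: Take independent copies $Z_0,\dots,Z_d$ of $Z$, with corresponding $X_i$ and $Y_i$. For i.i.d. pairs $(\varphi_i,\psi_i)$ of square-integrable vectors in $\mathbb R^{d+1}$, expanding the determinants gives Andréief's identity

$$\mathbb E\big[\det(\varphi_0,\dots,\varphi_d)\det(\psi_0,\dots,\psi_d)\big]=(d+1)!\,\det\mathbb E[\varphi_0\psi_0^T].$$

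For $\varphi_i=(1,Y_i)$ and $\psi_i=(1,X_i)$, the last determinant equals $\det\Sigma_{YX}$. Dividing by the same identity with $X$ in place of $Y$, we obtain

$$\det B=\frac{\mathbb E\big[\det g\cdot\operatorname{vol}(Y_0,\dots,Y_d)\operatorname{vol}(Z_0,\dots,Z_d)\big]}{\mathbb E\big[\operatorname{vol}(Z_0,\dots,Z_d)^2\big]}.$$

Now apply Lemma 3 for fixed $Z_0,\dots,Z_d$. The error term is integrable by the moment assumption. $\square$

### 4.2. Superadditivity of irregularities

We measure the irregularity of the mechanism, as seen by the input, by the gap between an arithmetic and a geometric mean of $J$:

$$\Gamma_L:=\log\frac{\big\langle\int J\,dP_X\big\rangle_L}{\big\langle\exp\int\log J\,dP_X\big\rangle_L}\ \ge0.$$

**Theorem 2 (superadditivity in weighted mean).** *Let $\mathcal E$ be $\mathcal G$ or $\mathcal G_{\rm iso}$ on $\mathbb R^d$, with $W$ as in (4). For every input $P$ and every mechanism,*

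$$\frac{\langle W\,D(P_Y\|\mathcal E)\rangle_L}{\langle W\rangle_L}\ \ge\ D(P\|\mathcal E)+\Gamma_L-O(1/L). \tag{6}$$

*In particular, $\limsup_{L\to\infty}\langle W\,C_{X\to Y}\rangle_L/\langle W\rangle_L\le0$.*

Proof: We first show

$$\langle W\rangle_L\ge\langle J(t)\rangle_L-O(1/L). \tag{7}$$

For $\mathcal G$, the residual covariance $\Sigma_Y-B\Sigma_XB^T$ is positive semidefinite. Hence $W\ge|\det B|$, and Lemma 4 gives (7).

For $\mathcal G_{\rm iso}$ we may assume $d\ge2$. By (2) we may also assume $\mathbb EZ=0$. Fix $t$ and treat $g$ as random and independent of $Z$. The vector $\xi:=gZ$ has a rotation-invariant law with covariance $\tau I$, where $\tau=\operatorname{tr}\Sigma_X/d$. Its regression matrix at position $t$ is

$$M(t):=\mathbb E[f(t+\xi)\xi^T]/\tau.$$

Put $\tilde Y:=Y-\mathbb E[Y\,|\,g]$. Since $\mathbb E[\xi\,|\,g]=0$, we have $\mathbb E[\tilde Y\xi^T]=\tau M$. Therefore

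$$0\le\mathbb E|\tilde Y-M\xi|^2=\mathbb E_g\operatorname{tr}\Sigma_Y-\tau\operatorname{tr}(MM^T).$$

Jensen's inequality and the inequality of arithmetic and geometric means give

$$\mathbb E_gW\ge\Big(\frac{\mathbb E_g\operatorname{tr}\Sigma_Y}{d\tau}\Big)^{d/2}\ge\Big(\frac{\operatorname{tr}(MM^T)}{d}\Big)^{d/2}\ge|\det M(t)|.$$

Lemma 4, applied to $\xi$ in place of $Z$, yields (7).

By invariance, $D(P_X\|\mathcal E)=D(P\|\mathcal E)$ for all placements. By (3) and concavity of the logarithm,

$$\frac{\langle W\,C_{X\to Y}\rangle_L}{\langle W\rangle_L}=\frac{\langle W\log(G/W)\rangle_L}{\langle W\rangle_L}\le\log\frac{\langle G\rangle_L}{\langle W\rangle_L}.$$

The right-hand side is at most $-\Gamma_L+O(1/L)$. This follows from (7), because $J$ is bounded away from zero and $\langle\int J\,dP_X\rangle_L=\langle J(t)\rangle_L+O(1/L)$ by (2). $\square$

Suppose that $J$ is lattice-periodic and non-constant, and that $P$ is positive everywhere. Then $\int J\,dP_X-G$ is positive, continuous in the placement and periodic in $t$, so $\Gamma_L$ is bounded away from zero. Since $WC_{X\to Y}$ is bounded, IGCI is then correct on a fraction of the placements that stays bounded away from zero as $L\to\infty$.

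The term $\Gamma_L$ is asymptotically exact for wide inputs. Let $f(x)-x$ be lattice-periodic, so that $J$ has mean one, and replace $Z$ by $\alpha Z$ with $\alpha\to\infty$. Uniformly in the placement, $W\to1$. By the Riemann–Lebesgue lemma, the integrals of $J$ and $\log J$ against $P_X$ converge uniformly to their means over a period. Hence $-C_{X\to Y}$ and $\Gamma_L$ both converge to the mean of $-\log J$. For uniform references on the torus, this is the term $D(\overrightarrow P_Y\|U_Y)$ in the additivity relation [2, Eq. (15)].

## 5. Manifolds of higher degree

### 5.1. Motivation

A tiny amount of distant mass can raise the highest fitted moment of a distribution without noticeably affecting the lower ones. This effect is well known in maximum entropy problems [9]. It makes a manifold of degree $2m\ge4$ respond one-sidedly. If the moment of order $2m$ falls below its Gaussian value, the manifold improves on the Gaussian fit. If the moment rises, the Gaussian fit is still available.

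Our input consists of a core and a distant halo, balanced so that its best fit is exactly Gaussian. The core feels the local slope of the mechanism, while the halo feels only the mean slope. Where the local slope exceeds the mean, the halo moves inwards relative to the core, and the fit improves. We shape the mechanism so that at all remaining positions its nonlinearity makes the core more Gaussian.

### 5.2. The counterexample

**Theorem 3 (failure at every placement).** *Let $d\ge1$, $m\ge2$ and $\epsilon>0$. There are a smooth, positive, rotation-invariant input, a smooth mechanism $f$ with $f(x)-x$ periodic and $\sup\|\nabla f-I\|\le\epsilon$, and a constant $c>0$ such that*

$$C_{X\to Y}\ge c$$

*for every placement and every invariant manifold of degree $2m$.*

Proof: Let $N$ be a standard Gaussian vector with density $\gamma$, and let $\gamma_R$ be the density of $RN$. Put $\mu_j:=\mathbb E|N|^{2j}$ and $H(z):=|z|^{2m}$.

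*Step 1: the input.* Choose smooth, radial, compactly supported functions $b_0,\dots,b_m$ with

$$\int b_i(z)|z|^{2j}dz=\begin{cases}\mu_j&i=j,\\0&i\ne j,\end{cases}\qquad 0\le i,j\le m.$$

They exist because these $m+1$ moment functionals are linearly independent. Fix $\kappa>0$ with $\kappa\sum_j|b_j|\le\gamma/2$. For $R\ge1$ define

$$P_R:=\gamma+\kappa\Big(R^{-2m}\gamma_R-\sum_{j=0}^mR^{2j-2m}b_j\Big),\qquad P_\infty:=\gamma-\kappa b_m.$$

Then $P_R$ is positive and radial, and $\int|z|^{2j}P_R(z)\,dz=\mu_j$ for $0\le j\le m$. By averaging over spheres, $P_R$ and $\gamma$ agree on all polynomials of degree at most $2m$. In particular, $P_R$ is a probability density. The same averaging shows, for every homogeneous polynomial $q$,

$$\int q\,b_m=0\ \text{ if }\deg q<2m,\qquad\int q\,b_m=\mathbb E\,q(N)\ \text{ if }\deg q=2m. \tag{8}$$

Let $\mathcal E$ be an invariant manifold of degree $2m$. By Lemma 2, $\gamma\in\mathcal E$, and every $Q\in\mathcal E$ satisfies

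$$D(P_R\|Q)-D(P_R\|\gamma)=\int P_R\log\frac\gamma Q=D(\gamma\|Q)\ge0.$$

Hence

$$D(P_R\|\mathcal E)=D(P_R\|\gamma). \tag{9}$$

*Step 2: the mechanism.* Put $n:=2m-2\ge2$. Choose a smooth function $u$ with period $4$ and mean zero such that $u(\theta)=\theta^n-1$ on $[-1,1]$ and $u>0$ on $(1,3)$. This is possible because the positive part can be given any positive integral. Modulo the period, the set $\{u^{(n)}\le1\}$ is compact and disjoint from $[-1,1]$. So there is an $\eta>0$ such that every $\theta$ satisfies

$$u^{(n)}(\theta)\ge1\quad\text{or}\quad u(\theta)\ge\eta. \tag{10}$$

For small $s>0$ set

$$\delta:=s^{n-1},\qquad f(x):=x+\delta\,e_1\int_0^{x_1}u(s\xi)\,d\xi.$$

Then $f(x)-x$ is periodic, and $\nabla f\to I$ uniformly as $s\to0$.

*Step 3: a trial fit for the output.* Since $P_R$ is radial, $g$ plays no role. Fix $t$ and put

$$\theta:=st_1,\qquad a:=1+\delta u(\theta),\qquad r(z_1):=\int_0^{z_1}\big(u(\theta+s\xi)-u(\theta)\big)d\xi.$$

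Write $z_a:=(az_1,z_2,\dots,z_d)$. Up to a shift, $Y$ has the law of $F(Z)$, where

$$F(z):=f(t+z)-f(t)=z_a+\delta\,r(z_1)\,e_1.$$

For $\lambda\in[0,1]$, let $Q_\lambda$ be the density proportional to $e^{-\lambda H}$ times the density of $N_a$. It belongs to $\mathcal E$ by Lemma 2. Using (9) and a change of variables,

$$-C_{X\to Y}\le D(P_{F(Z)}\|Q_\lambda)-D(P_R\|\gamma)=\int\phi\,P_R+\lambda\int(H\circ F)\,P_R+\log\mathbb E\,e^{-\lambda H(N_a)},$$

where

$$\phi(z):=\frac12\Big(z_1+\frac\delta a\,r(z_1)\Big)^2-\frac12z_1^2-\log\Big(1+\frac\delta a\,r'(z_1)\Big).$$

Since $H\ge0$, we have $\log\mathbb E\,e^{-\lambda H(N_a)}\le-\lambda\,\mathbb EH(N_a)+K\lambda^2$, with one constant $K>0$ for all $a\le2$.

Now let $R\to\infty$ with $s$ fixed. The function $\phi$ grows at most quadratically and $m\ge2$, so $R^{-2m}\int\phi\,\gamma_R\to0$. The displacement $F(z)-z$ is bounded, so $R^{-2m}\int(H\circ F)\,\gamma_R\to\mu_m$. Both limits are uniform in $\theta$. Thus, uniformly in $\theta$ and $\lambda$,

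$$-C_{X\to Y}\le A_1+\lambda A_2+K\lambda^2+o(1)\qquad(R\to\infty), \tag{11}$$

where

$$A_1:=\int\phi\,P_\infty,\qquad A_2:=\int(H\circ F)\,P_\infty+\kappa\mu_m-\mathbb EH(N_a).$$

*Step 4: expansion for small $s$.* All error terms below are uniform in $\theta$. We have $r'=O(s|z_1|)$ and $r=O(sz_1^2)$. Moreover, $r'$ is bounded, so $|\delta r'/a|\le1/2$ for small $s$. Since $0\le P_\infty\le2\gamma$, expanding $\phi$ gives

$$A_1=\frac\delta a\int(z_1r-r')\,P_\infty+O(\delta^2s^2).$$

Integration by parts shows $\int(z_1r-r')\,\gamma=0$, so only $-\kappa b_m$ contributes to this integral. On the support of $b_m$, Taylor's formula gives

$$z_1r-r'=\sum_{j=1}^nu^{(j)}(\theta)\,s^j\Big(\frac{z_1^{j+2}}{(j+1)!}-\frac{z_1^j}{j!}\Big)+O(s^{n+1}).$$

By (8), the only monomial with a non-zero integral against $b_m$ is $z_1^{n+2}=z_1^{2m}$. With $\delta=s^{n-1}$ and $1/a=1+O(s)$ we obtain

$$A_1=-c_1\,u^{(n)}(\theta)\,s^{2n-1}+O(s^{2n}),\qquad c_1:=\frac{\kappa\,\mathbb EN_1^{2m}}{(n+1)!}>0. \tag{12}$$

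Next, $H(F(z))=H(z_a)+O\big(\delta s(1+|z|)^{2m+1}\big)$. By (8), $\int H(z_a)P_\infty(z)\,dz=(1-\kappa)\,\mathbb EH(N_a)$. Hence

$$A_2=\kappa\big(\mu_m-\mathbb EH(N_a)\big)+O(\delta s).$$

At $a=1$, the polynomial $a\mapsto\mathbb EH(N_a)$ has value $\mu_m$ and derivative $2m\mu_m/d$. Since $\delta\le s$,

$$A_2=-c_2\,u(\theta)\,s^{n-1}+O(s^n),\qquad c_2:=2m\kappa\mu_m/d>0. \tag{13}$$

*Step 5: choice of $\lambda$.* We distinguish the two cases in (10). If $u^{(n)}(\theta)\ge1$, take $\lambda=0$. By (12),

$$A_1+\lambda A_2+K\lambda^2\le-c_1s^{2n-1}+O(s^{2n}).$$

If $u(\theta)\ge\eta$, take $\lambda=c_2\eta s^{n-1}/(2K)$. By (12) and (13),

$$A_1+\lambda A_2+K\lambda^2\le-\frac{c_2^2\eta^2}{4K}\,s^{2n-2}+O(s^{2n-1}).$$

Fix $s$ so small that both bounds are at most $-c_1s^{2n-1}/2$, that $\lambda\le1$, and that $\sup\|\nabla f-I\|\le\min(\epsilon,1/2)$. Then fix $R$ so large that the error in (11) is at most $c_1s^{2n-1}/4$. The claim follows with input $P_R$ and $c=c_1s^{2n-1}/4$. None of these choices depends on $\mathcal E$ beyond its degree. $\square$

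Because the failure holds at every placement, it cannot be repaired by another prior on placements or by other weights.

## 6. Limits of the Gaussian guarantee

### 6.1. No uniform success probability

The fraction of placements at which Gaussian IGCI is correct can be arbitrarily small.

**Example 1 (wrong at most placements).** Let $d\ge1$ and $0<\epsilon<1$. Take $f(x)=(h(x_1),x_2,\dots,x_d)$, where $h'$ is smooth and $1$-periodic with values in $[1/2,1]$. Assume that $h'=1$ outside one interval of length $\epsilon/2$ per period, and that $a:=\int_0^1h'<1$.

Let the input be a mixture of $\gamma_R$, with weight $R^{-2}$, and the uniform distribution on the centered ball of radius $\epsilon/4$. Denote the covariance of the latter by $\sigma^2I$. For a fraction at least $1-\epsilon$ of the positions in each period, $f$ acts on the ball as a translation. Uniformly over these positions, as $R\to\infty$,

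$$G\to1,\qquad\Sigma_X\to(\sigma^2+1)I,\qquad\Sigma_Y\to\sigma^2I+\operatorname{diag}(a^2,1,\dots,1).$$

The last limit holds because $h(x_1)-ax_1$ is bounded. For large $R$, (3) and (4) give $C_{X\to Y}>0$ at all these placements, for both $\mathcal G$ and $\mathcal G_{\rm iso}$.

### 6.2. Necessity of the weights

For $d\ge2$ consider the shear $f(x)=x+\delta\sin(x_1)\,e_2$. Here $J=1$, so $C_{X\to Y}=-\log W$. As $L\to\infty$, the averages $\langle\cdot\rangle_L$ converge to the average $\langle\cdot\rangle$ over $g$ and one period of $t_1$.

We compute with finitely supported $Z$. Adding a sufficiently small independent Gaussian vector turns $Z$ into an input and changes $W$ uniformly little, so the strict inequalities below persist.

**Example 2 (all Gaussians, $d\ge2$).** Let $Z$ be uniform on $\{0,e_1,\dots,e_d\}$. On the $d+1$ values of $X$, the function $\sin x_1$ agrees with an affine function whose gradient is

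$$\beta=\sum_i\big(\sin(t_1+g_{1i})-\sin t_1\big)\,ge_i,\qquad|\beta|\le1.$$

For $0<\delta<1$ it follows that $W=\det(I+\delta e_2\beta^T)=1+\delta\beta_2$. Averaging over $t_1$ gives $\langle W\rangle=1$.

The function $W$ is continuous and not constant. Indeed, if $t=0$ and $g$ rotates the first two coordinates by a small angle $\alpha$, then $\beta_2=(\sin1-1)\alpha+O(\alpha^3)$. Strict concavity of the logarithm yields $\langle C_{X\to Y}\rangle>0$.

**Example 3 (isotropic Gaussians, $d=2$).** Let $Z$ be uniform on $\{0,7e_1\}$. Write $ge_1=(\cos\alpha,\sin\alpha)$ and $q:=(\sin(t_1+7\cos\alpha)-\sin t_1)/7$. Then $W=1+2\delta q\sin\alpha+\delta^2q^2$, so

$$\log W=2\delta q\sin\alpha+\delta^2q^2\cos2\alpha+O(\delta^3).$$

Over $t_1$, the mean of $q$ is zero and the mean of $q^2$ is $(1-\cos(7\cos\alpha))/49$. Therefore

$$\langle C_{X\to Y}\rangle=\frac{\delta^2}{49}\int_0^{2\pi}\cos(7\cos\alpha)\cos2\alpha\,\frac{d\alpha}{2\pi}+O(\delta^3)=-\frac{\mathsf J_2(7)}{49}\,\delta^2+O(\delta^3),$$

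where $\mathsf J_2$ is the Bessel function of order two. Since $\mathsf J_2(7)\approx-0.301$, the mean score has the wrong sign for small $\delta$.

Examples 2 and 3, together with Theorem 3, show that no invariant manifold on $\mathbb R^2$ satisfies the conclusion of Lemma 1.

## 7. Discussion

Among invariant exponential manifolds, the two suggested in [2] are exactly those for which IGCI cannot be wrong by a fixed margin at every placement. Their guarantee needs neither a random model for the mechanism nor an input that is wide compared with its oscillations.

Theorem 3 is a worst-case statement about the sign of the score. Its margin is small, and the core of its input is narrow compared with the period of the mechanism. It therefore does not contradict the approximate statements of [2] for widely spread inputs. It shows that any justification of a richer invariant manifold must assume more than generic position and orientation.

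Lemma 3 has relatives in the study of isotropic random flows, such as the stretching of material lines [10] and statistical conservation laws for groups of particles [11]. Here the map is fixed and arbitrary within our class, and the cancellation comes from reflecting a simplex in one of its faces.

One question about the *unweighted* mean remains open. The conclusion of Lemma 1 holds for Gaussians on the line. It fails for $\mathcal G$ when $d\ge2$, for $\mathcal G_{\rm iso}$ when $d=2$, and for all invariant manifolds of higher degree. We have not decided it for $\mathcal G_{\rm iso}$ when $d\ge3$.
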